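# SEAM-BB: near-linear scenario scaling and optimal tree-size exponents for semialgebraic two-stage problems of fixed stage dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present SEAM-BB, a branch-and-bound (B&B) algorithm for nonconvex two-stage stochastic programs with $N_s$ scenarios and $N_x$ first-stage variables. We assume that each scenario has a fixed number of variables and constraints, given by semialgebraic functions of bounded complexity. The algorithm branches along algebraic surfaces, chosen so that most scenario value functions are nearly polynomial on each node. If recourse is relatively complete and the value functions are $\alpha$-Hölder, it certifies accuracy $\varepsilon$ with $N_\varepsilon^{N_x}$ nodes in expected time $N_sN_\varepsilon^{N_x-1}$, where $N_\varepsilon=\min\{N_s,\varepsilon^{-1/\beta}\}$ and $\beta=1+\alpha$. These bounds omit a factor $\varepsilon^{-\delta}$, for any fixed $\delta>0$, and a polynomial in the bit length of the input numbers. Lipschitz value functions thus give the tree size of a second-order method, with work near-linear in $N_s$. If quadratic growth also holds, the bounds hold with $\beta=4$. If only the objective and constraint functions are Lipschitz, they hold with $\beta=2$ when the tolerance applies to the mean constraint violation, and with $\beta=1$ when it applies to every violation. We prove that all four node exponents are optimal among B&B algorithms whose scenario underestimators on each node span a space of bounded dimension. This class permits arbitrary branching in both stages. The results are theoretical, and the constants are large.

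**Keywords** Two-stage stochastic programming · Decomposition · Multisection · Complexity · Clustering

**List of symbols**

| | |
|---|---|
| $B$ | Bit length of the input numbers |
| $\mathcal C,\ \mathcal D$ | Cube and domain of a node |
| $d$ | Abbreviation for $N_x$ |
| $v_s,\ F$ | Scenario value function and its expectation |
| $\mathcal Q_s,\ \mathcal W_s$ | Models and walls of scenario $s$ |
| $\beta$ | Effective convergence order |

## 1 Introduction

In a two-stage stochastic program, one decision is taken before a scenario is revealed and a second decision afterwards. A global solver for such problems should have two properties. Its work should grow linearly with the number of scenarios, and its lower bounds should converge quickly under branching. We determine how far these properties can be combined in decomposition-based B&B when the individual scenarios have fixed size.

### 1.1 Problem formulation and notation

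Let $\mathcal X=[0,1]^{N_x}$, $\mathcal Y=[0,1]^{N_y}$ and $d:=N_x\ge1$. The $N_s$ scenarios have probabilities $w_s>0$. We consider

$$f^*:=\min_{x\in\mathcal X}F(x),\qquad F(x):=\sum_s w_sv_s(x),\tag{TSP}$$

with the *scenario value functions*

$$v_s(x):=\min\{f_s(x,y_s):\ y_s\in\mathcal Y,\ g_{\rm I}(x)\le0,\ g_{{\rm II},s}(x,y_s)\le0\}.$$

The function $f_s$ includes the first-stage cost, and a minimum over the empty set is $+\infty$. We write $f(x,y):=\sum_sw_sf_s(x,y_s)$ and $\mathcal X_{\rm I}:=\{x\in\mathcal X:g_{\rm I}(x)\le0\}$. The *violation* $\nu_s(x,y_s)$ is the largest positive part of an entry of $g_{\rm I}(x)$ or $g_{{\rm II},s}(x,y_s)$. All norms are maximum norms.

A set has *bounded complexity* if it is a Boolean combination of a bounded number of sign conditions on integer polynomials of bounded degree.

**Assumption 1** (*semialgebraic scenarios of fixed size*) The numbers of variables and constraints in each scenario are fixed. The objective and constraint functions are continuous, their graphs have bounded complexity, and $|f_s|\le1$. All coefficients, and a common denominator of the $w_s$, have at most $B$ bits.

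This allows polynomials, quotients, rational powers, minima, maxima, equality constraints and binary variables. It implies $B\ge\log_2N_s$.

Let $\varepsilon\in(0,1/2]$. To *solve* (TSP) means either to report correctly that $f^*=\infty$, or to return a rational number $\underline f\le f^*$ and a point $(x,y)\in\mathcal X\times\mathcal Y^{N_s}$ with $f(x,y)\le\underline f+\varepsilon$. The point must meet the requirement of one of the following cases.

| Case | Additional assumption | Requirement on $(x,y)$ | $\beta$ |
|---|---|---|---|
| 1 | Objective and constraint functions are $L$-Lipschitz | $\max_s\nu_s\le\varepsilon$ | $1$ |
| 2 | As in Case 1 | $\sum_sw_s\nu_s\le\varepsilon$ | $2$ |
| 3 | Each $v_s$ is finite and $\alpha$-Hölder on $\mathcal X_{\rm I}$ with constant $L$, for a rational $\alpha\in(0,1]$ | feasible | $1+\alpha$ |
| 4 | Case 3 with $\alpha=1$, and $F(x)\ge f^*+\mu\lVert x-x^*\rVert^2$ for a minimizer $x^*$ and some $\mu>0$ | feasible | $4$ |

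Cases 1 and 2 need neither a constraint qualification nor complete recourse, so their value functions may be discontinuous.

Constants, including exponents written $O(1)$, may depend on the fixed sizes in Assumption 1 and on $L,\alpha,\mu,\delta$. Time counts bit operations on a random access machine. Points are returned as real algebraic numbers.

### 1.2 Literature overview

The algorithms of Kannan [2], Cao and Zavala [3], and Li and Grossmann [4] partition $\mathcal X$ into boxes. They give each scenario its own copy $x_s$ of $x$, and drop or dualize the *nonanticipativity constraints* (NACs) $x_s=x$. Robertson, Cheng and Scott [5] analyzed such projection-based algorithms. Even the sum of the convex envelopes of the $v_s$ can have convergence order below one. Its order is at least one for Lipschitz value functions and at least two for twice continuously differentiable ones. Low orders cause nodes to cluster near minimizers [6, 7].

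Langiu, Dahmen, Bongartz and Mitsos [1] proposed MUSE-BB, which also branches on second-stage variables. It has first-order convergence for Lipschitz data, but its worst-case effort is exponential in $N_s$. They ask whether this growth can be avoided without returning to the existing projection-based algorithms. They also note that linear scaling has not been proved for those algorithms in general.

For $\alpha$-Hölder value functions, a uniform grid gives the elementary bound of $O(N_s\varepsilon^{-d/\alpha})$ scenario subproblems. In the Lipschitz case, the iteration bounds of Zhang and Sun [8] for nonconvex cutting methods are also of order $\varepsilon^{-d}$. Polynomial underestimators of recourse functions are used in [9], and nonlinear multipliers for the NACs in [10].

The closest results in fixed dimension use arrangements of surfaces. Vigneron [11] approximately optimizes sums of nonnegative algebraic functions through the arrangement of their level sets, in time polynomial in the number of terms and in $1/\varepsilon$. Del Pia [12] solves linearly constrained two-stage quadratic programs with fixed stage dimensions exactly in polynomial time. Neither bound is near-linear in the number of scenarios.

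### 1.3 Challenges of existing algorithms

Better multipliers do not repair branching on boxes, as the following example shows.

**Example 1** Let $d\ge2$, $N_y=0$ and $t(x)=(x_1+\dots+x_d)/d-1/2$. Take equally likely scenarios, half with $f_s=|t|$ and half with $f_s=-|t|$. Then $F\equiv0$.

Consider a box that meets the hyperplane $t=0$, and let $[-A,A']$ be the range of $t$ on it. The diagonal between its lowest and highest vertices contains a point with $t=0$. At this point, every convex underestimator of $-|t|$ is at most $-\min\{A,A'\}$, and every underestimator of $|t|$ is at most $0$.

A scenario-wise convex bound of at least $-\varepsilon$ therefore requires $\min\{A,A'\}\le2\varepsilon$. The part of the hyperplane inside such a box lies within distance $2d\varepsilon$ of one vertex. Hence $\Omega(\varepsilon^{-(d-1)})$ boxes are needed, and processing every scenario in every box costs $\Omega(N_s\varepsilon^{-(d-1)})$.

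### 1.4 A new decomposition algorithm

Our algorithm uses **se**mi**a**lgebraic **m**ultisection and is called SEAM-BB. With about $h^{-d}$ curved nodes, it achieves two things at once:

- every node has width at most $h$;
- on every node, the scenarios without an accurate polynomial model have total probability at most $h$.

The polynomial models are added before minimization, so their sum has no duality gap. The NACs are dropped for the other scenarios. The resulting error is a probability times an oscillation, $h\cdot h^\alpha$, where a grid of the same size gives $h^\alpha$.

A uniform partition with a bound of order $\beta$ has about $\varepsilon^{-d/\beta}$ nodes, so we call $\beta$ the *effective convergence order*. Theorem 1 attains the values of $\beta$ in the table. For Lipschitz value functions, the time is essentially $N_s\varepsilon^{-(d-1)/2}$, which halves the accuracy exponent of Example 1. Theorem 2 gives matching lower bounds on the number of nodes for a class that includes MUSE-BB and Lagrangian decomposition. Theorem 3 makes the dependence on $N_s$ additive in Case 3, if a small error probability is accepted.

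The branching rule rests on Guth's partitioning theorem [13]. We compute partitions from a sample of bounded size, following Agarwal, Aronov, Ezra and Zahl [14]. Small diameters and few crossings were combined by Matoušek [15] in a different problem, the approximation of zonoids. Theorem 3 uses the multilevel Monte Carlo principle [16].

Sections 2 and 3 develop the models and the branching rule. Section 4 states the algorithm, and Sect. 5 proves the complexity bounds.

## 2 Polynomial models for scenario value functions

We use the following standard facts [17]. Consider prenex formulas over the reals with a bounded number of variables and integer polynomials of bounded degree. In polynomial time, one can decide such a formula, eliminate its quantifiers, and find an algebraic point of bounded degree in the set it defines, if that set is nonempty. If the number of polynomials is also bounded, elimination gives a description of bounded complexity and increases bit lengths by at most a constant factor.

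We first approximate the roots of a parametric polynomial by a short list of polynomials in the parameter.

**Lemma 1** (*polynomial approximation of roots*) *Fix $n$, $T\ge1$ and $\delta\in(0,1]$. Let $P(x,t)$ be an integer polynomial of degree at most $n$ with $b$-bit coefficients. Suppose it has degree $\ell\ge1$ in $t$, with leading coefficient $a(x)$. Let $\eta,\theta\le1/2$ be powers of two, and put $\Lambda_0=b+\log_2(1/(\eta\theta))$.*

*In time $\eta^{-\delta}\Lambda_0^{O(1)}$ one can compute a list of polynomials $q(x)$, of bounded degree and with dyadic coefficients of $O(\Lambda_0)$ bits, with the following property. If $x\in[0,2]^d$, $|a(x)|\ge\theta$, $|t|\le T$ and $P(x,t)=0$, then $|q(x)-t|\le\eta$ for some $q$ in the list.*

**Proof** We use induction on $\ell$, for all $T$ and $\delta$ simultaneously.

*Construction.* Let $u$ be a power of two of order $\eta^{\delta/4}$, with a sufficiently small constant factor. For each of $\partial_tP$ and $\partial_t^2P$ that has positive degree in $t$, compute its list with the parameters $T+1$, $\delta/4$ and $u\eta$. The leading coefficients of these derivatives are positive integer multiples of $a$. Call the members of these lists, together with the zero polynomial, *anchors*. They are computed in time $\eta^{-\delta/2}\Lambda_0^{O(1)}$.

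For a sufficiently large $E=O(\Lambda_0)$, let

$$\mathbb F=\{i2^j:\ i,j\in\mathbb Z,\ |i|\le2/u,\ |j|\le E\}.$$

Every real $z$ with $|z|\le2^E$ is within $u|z|+2^{-E}$ of $\mathbb F$. For every anchor $\hat q$ and all $e,\gamma\in\mathbb F$, define

$$q_0=\hat q+e,\qquad q_{i+1}=q_i-\gamma P(x,q_i).$$

The list consists of the anchors and all iterates $q_I$ with $I=\lceil8/\delta\rceil$. Since $|\mathbb F|=O(\Lambda_0/u)$ and $I$ is bounded, the bounds on time, degree and bit length hold.

*Choice of an anchor.* Fix $x$ and $t$ as in the statement, and put $p=P(x,\cdot)$. Let $r$ be the minimum of $1$ and the distances from $t$ to the real roots of those of $p',p''$ that are nonconstant.

If $r<1$, let $\hat t$ be such a root at distance $r$. By induction, some anchor satisfies $|\hat q(x)-\hat t|\le u\eta$. If $r=1$, take $\hat t=0$ and $\hat q=0$. In both cases $|t-\hat t|\le Tr$. If $r\le\eta/2$, the anchor is already within $\eta$ of $t$. Assume therefore that $r>\eta/2$.

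*Convergence of the iteration.* On $(t-r,t+r)$, the polynomial $p'$ is monotone and has no zero. Thus $|p'|\le|p'(t)|$ on one half of this interval. By equivalence of norms on polynomials of degree less than $n$, all coefficients of $z\mapsto p'(t+rz)$ are $O(|p'(t)|)$. For a constant $C$, this gives

$$|p'(\xi)-p'(t)|\le C|p'(t)|\,\frac{|\xi-t|}{r}\qquad\text{if }|\xi-t|\le r.\tag{1}$$

The top coefficient is $\ell a(x)r^{\ell-1}$, so $|p'(t)|\ge\theta(\eta/2)^n/C$. Also $|p'(t)|=O(2^b)$. We can therefore choose $e,\gamma\in\mathbb F$ with

$$|q_0(x)-t|\le(T+3)ur,\qquad|\gamma p'(t)-1|\le2u.$$

By the mean value theorem, $q_{i+1}(x)-t=(1-\gamma p'(\xi))(q_i(x)-t)$ for some $\xi$ between $t$ and $q_i(x)$. If $|q_i(x)-t|\le(T+3)ur\le r$, then (1) gives $|1-\gamma p'(\xi)|=O(u)\le\sqrt u$. By induction on $i$, we obtain $|q_I(x)-t|\le u^{I/2}\le\eta$. □

We describe scenario $s$ by a set $\Gamma_s\subset\mathcal X\times\mathcal Y\times[-2,2]$. For (TSP), this is the graph of $f_s$ over the feasible set of the scenario. For later use, we allow $\Gamma_s$ to be any union of at most $K$ compact sets of bounded complexity with $B$-bit coefficients, called its *parts*. Under Assumption 1, $K=1$. Define

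$$v_s^\rho(x):=\min\{t:\ (x',y,t)\in\Gamma_s,\ \|x'-x\|\le\rho\}.$$

Then $v_s=v_s^0$, and this also defines $F$ and $f^*$ for general $\Gamma_s$.

Fix powers of two $\eta,\tau\le1/2$, and put $\Lambda=B+\log_2(K/(\eta\tau))$.

**Definition 1** (*admissible polynomial*) A polynomial $q$ is *admissible* for scenario $s$ at $x$ if

$$v_s^{3\tau}(x)-\eta\le q(x)\le v_s^\tau(x)+\eta.\tag{2}$$

**Lemma 2** (*models and walls*) *Fix $\delta\in(0,1]$. For each scenario, one can compute in time $K^2\eta^{-\delta}\Lambda^{O(1)}$ a list $\mathcal Q_s$ of polynomials, called models, and a nonempty list $\mathcal W_s$ of nonzero polynomials, called walls. All have bounded degree and dyadic coefficients of $O(\Lambda)$ bits. Moreover:*

1. *If $x\in\mathcal X$ and $v_s^\tau(x)<\infty$, some model is admissible at $x$.*
2. *The signs of the walls at $x$ determine which models are admissible at $x$.*

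**Proof** *Models.* For one part of $\Gamma_s$, let $u(x)$ be the least $t$ over its points $(x',y,t)$ with $\|x'-x\|\le2\tau$. Eliminate quantifiers to describe the graph of $u$ by boundedly many integer polynomials $P(x,t)$. If $u(x)$ is finite, it is a root of some nonconstant $P(x,\cdot)$. Otherwise all signs would be locally constant in $t$, and the graph would contain a vertical interval.

Let $a$ be the product of the leading coefficients in $t$ of those $P$ that have positive degree in $t$. This is a nonzero integer polynomial. Let $n$ be a power of two bounding its degree, and put $\sigma=\tau/n$.

Choose a monomial $x^j$ of maximal total degree in $a$, with coefficient $a_j\ne0$. The mixed finite difference of $a$ with multi-index $j$ and step $\sigma$ equals $a_j\,j!\,\sigma^{|j|}$. It is also a signed sum of $2^{|j|}$ values of $a$. Hence for every $x$ there is a shift $z\in\sigma\{0,\dots,n\}^d$ with

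$$|a(x+z)|\ge(\sigma/2)^n.$$

Each factor of $a$ has absolute value at most $2^{O(\Lambda)}$ on $[0,2]^d$. For $x\in\mathcal X$, each factor therefore has absolute value at least some $\theta=2^{-O(\Lambda)}$ at $x+z$.

Apply Lemma 1 with $T=2$ to each $P$ of positive degree in $t$. Let $\mathcal Q_s$ contain all shifted polynomials $q(\cdot+z)$ obtained in this way, for all parts and all shifts.

Given $x$ with $v_s^\tau(x)<\infty$, take a part that attains $v_s^\tau(x)$ and the corresponding shift $z$. Since $\|z\|\le\tau$, we have $v_s^{3\tau}(x)\le u(x+z)\le v_s^\tau(x)$. Some model is within $\eta$ of $u(x+z)$ at $x$, which proves the first claim.

*Walls.* A model $q$ is admissible at $x$ exactly when both of the following hold:

- some part has a point with $\|x'-x\|\le3\tau$ and $t\le q(x)+\eta$;
- no part has a point with $\|x'-x\|\le\tau$ and $t<q(x)-\eta$.

Eliminate quantifiers from these $2K$ conditions for each model. The walls are the resulting nonzero polynomials and the constant $1$. There are at most $K\eta^{-\delta}\Lambda^{O(1)}$ models, which gives the time bound. □

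## 3 Multisection branching along algebraic surfaces

Write $Z(p)$ for the real zero set of $p$. We use three published results.

- For a finite set of $(d-1)$-dimensional varieties $Z(p)\subset\mathbb R^d$ of bounded degree and any $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each connected component of $\{P\ne0\}$ meets at most a fraction $C_1/D$ of the varieties. The constant $C_1$ depends only on $d$ and the degree bound [13, Theorem 0.3].
- If $\deg P\le D$, the set $\{P\ne0\}$ has $O(D^d)$ connected components [18].
- A semialgebraic family of sets has finite VC dimension [19]. Consequently, a sample of bounded size estimates the probabilities of all its members to any fixed accuracy, with probability at least $1/2$ [20].

**Lemma 3** (*multisection*) *Fix $n$ and $\delta>0$. There is a constant $R\ge2$ with the following property. Let $\mathcal C$ be a rational cube, and consider a weighted list of nonzero rational polynomials of degree at most $n$. Suppose all numbers, including a common denominator of the weights, have at most $b$ bits. One can compute at most $R^{d+\delta}$ disjoint, open, connected sets $\mathcal O\subset\mathcal C$ such that:*

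1. *they cover $\mathcal C$ up to a null set, and have bounded complexity with $O(b)$-bit coefficients;*
2. *each lies in one cube of a regular subdivision of $\mathcal C$, with side at most $1/R$ times that of $\mathcal C$;*
3. *the polynomials having a zero in any one $\mathcal O$ carry at most $1/R$ of the total weight.*

*The expected time is $b^{O(1)}$ times one plus the length of the list.*

**Proof** Let $D$ be a large integer. If the list is empty, we use the regular subdivision into $D^d$ open cubes. Otherwise we proceed as follows.

*Sampling.* Consider all components of all sets $\{P\ne0\}$ with $\deg P\le(2d+1)D$. They form a semialgebraic family, by a cylindrical decomposition in the coefficients of $P$ and in $x$. So do the sets $\{p:Z(p)\cap\mathcal O\ne\emptyset\}$ of polynomials of degree at most $n$, as $\mathcal O$ ranges over these components.

Draw a sample of bounded size from the list, according to the weights. With probability at least $1/2$, it estimates the weight fraction of every such set within $1/D$.

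*Partitioning.* Adjoin a different generic hyperplane to each sampled zero set. The resulting varieties are distinct and have dimension $d-1$. Apply Guth's theorem to obtain $P$, and multiply $P$ by the $d(D+1)$ affine functions that divide $\mathcal C$ into $D^d$ equal cubes. The product has degree at most $(2d+1)D$. Take the components of its nonzero set that lie in $\mathcal C$.

There are at most $C_2D^d$ such components, with $C_2$ depending only on $d$. Each lies in a subcube and in a component of $\{P\ne0\}$. If the sample is accurate, the third property holds with $R=D/(C_1+1)$. Choose $D$ so large that $R\ge2$ and $C_2D^d\le R^{d+\delta}$.

*Computation.* The property required of $P$ is a first-order condition on its coefficients and on those of the sample. By semialgebraic choice [19], $P$ can be taken as a fixed semialgebraic function of the sample, defined over $\mathbb Q$. After quantifier elimination, the components are given by fixed formulas in $x$, the sample coefficients and the corners of $\mathcal C$. These formulas depend only on $d$, $n$ and $D$.

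We substitute the data, test the third property on the whole list, and draw a new sample if it fails. The expected number of attempts is at most two. □

Both partitions in this proof have degree $O(D)$, and degrees add under multiplication. Reducing the width and the weight together therefore costs the same order of nodes as reducing the width alone.

## 4 Proposed algorithm

A node consists of an open domain $\mathcal D$, a cube $\mathcal C\supset\mathcal D$, a list of *live* walls and a polynomial $Q$. A scenario is *open* at a node if one of its walls is live, and *closed* otherwise.

**Algorithm 1: SEAM-BB**

**Input:** the sets $\Gamma_s$, the weights $w_s$, and powers of two $h,\eta,\tau\le1/2$ with $\tau\le h/8$.

1. **Initialization.** Compute the models and walls. Let $m$ be the bound on $|\mathcal W_s|$ from Lemma 2, and give each wall of scenario $s$ the weight $w_s+1/N_s$. Put $N_h=\min\{N_s,1/h\}$, and let $J$ be the least integer with $2mR^{-J}<1/N_h$. The root has $\mathcal D=\operatorname{int}\mathcal X$, $\mathcal C=\mathcal X$, $Q=0$ and all walls live.

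2. **Branching.** At each node of depth less than $J$, apply Lemma 3 to its cube and its live walls. Each $\mathcal O$ that meets $\mathcal D$ gives a child with domain $\mathcal D\cap\mathcal O$ and the subcube containing $\mathcal O$. The child inherits $Q$. A live wall stays live exactly if it has a zero in $\mathcal O$.

3. **Closing scenarios.** Choose a point in the child's domain. For each scenario that has just become closed, find a model $q_s$ admissible at that point and add $w_sq_s$ to $Q$. If there is none, fathom the child.

4. **Bounding.** At each node of depth $J$, compute for every open scenario
$$t_s=\min\{t:\ (x',y,t)\in\Gamma_s,\ \operatorname{dist}(x',\mathcal C)\le\tau\}.$$
Fathom the node if some $t_s=\infty$. Otherwise choose a multiple $q_s$ of $\eta$ in $[t_s-\eta,t_s]$ for each open scenario, and add $w_sq_s$ to $Q$. By bisection on the objective value, find a rational $\underline Q\le\inf_{\mathcal D}Q$ and a point $x_{\mathcal D}\in\mathcal D$ with $Q(x_{\mathcal D})\le\underline Q+\eta$. The node bound is $\underline Q-\eta$.

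5. **Output.** If no node of depth $J$ remains, report infeasibility. Otherwise take a node with the least bound $\underline f$. For a closed scenario, let $(x_s,y_s,t_s)$ attain $v_s^{3\tau}(x_{\mathcal D})$. For an open scenario, let it attain the minimum in Step 4. Return these points, $\underline f$, and $x:=x_s$ for any one closed scenario.

A closed scenario causes no further work in the subtree below the node where it closes. Its contribution is stored in the boundedly many coefficients of $Q$.

## 5 Theoretical results

### 5.1 Preliminaries

We compare algorithms through the proofs of their lower bounds.

**Definition 2** (*decomposition certificate*) A *certificate of rank $k$* for $\underline f$ is a finite family of sets $\mathcal D\subset\mathcal X$, called nodes, that covers $\{F<\infty\}$. Each node carries functions $q_s:\mathcal D\to\mathbb R$ that span a space of dimension at most $k$ and satisfy

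$$q_s\le v_s\quad\text{for all }s,\qquad\sum_sw_sq_s\ge\underline f\qquad\text{on }\mathcal D.$$

The nodes and functions are otherwise arbitrary, and the space may change from node to node. A certificate proves $\underline f\le f^*$.

The definition covers branching in both stages. Fix an optimal recourse decision $y^*(x)$ for each feasible $x$. To a leaf of a full-space tree, assign the set of $x$ for which $(x,y^*(x))$ lies in that leaf. Suppose the leaf uses multipliers with $\sum_sw_s\lambda_s=0$ and lower bounds $\ell_s$ for $f_s+\lambda_s^\top x$. Then $q_s(x)=\ell_s-\lambda_s^\top x$ gives rank at most $d+1$, and rank at most one if the NACs are dropped.

Thus Definition 2 includes MUSE-BB, its Lagrangian extension, the projected multisection outlined in [1], and projection-based algorithms with optimal multipliers. A region removed by optimality-based range reduction counts as a leaf. Polynomial multipliers of bounded degree are also included.

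### 5.2 Violation of the nonanticipativity constraints

The following result needs no continuity of the value functions.

**Proposition 1** (*guarantees of SEAM-BB*) *Fix $\delta\in(0,1]$. Algorithm 1 either reports correctly that $f^*=\infty$, or returns $\underline f\le f^*$, points $(x_s,y_s,t_s)\in\Gamma_s$ and $x\in\{x_1,\dots,x_{N_s}\}$ such that*

$$\sum_sw_st_s\le\underline f+3\eta,\qquad\max_s\|x_s-x\|\le h,\qquad\sum_{s:\,\|x_s-x\|>6\tau}w_s\le h.\tag{3}$$

*Its remaining nodes of depth $J$ give a certificate of bounded rank for $\underline f$. With $\Phi=K^{2d+4}(N_h/\eta)^\delta\Lambda^{O(1)}$, it creates at most $N_h^d\,\Phi$ nodes and has expected running time at most $N_sN_h^{d-1}\Phi$.*

**Proof** We use Lemma 2 with $\delta/(d+2)$ and Lemma 3 with $\delta$.

*Validity of the bound.* A dropped wall has no zero on a connected set containing the current domain, so its sign is constant there. By Lemma 2, a model chosen in Step 3 is admissible throughout the domain. If Step 3 or Step 4 fathoms a node, some $v_s^\tau$ is infinite throughout its domain. At a remaining node of depth $J$, every scenario satisfies

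$$q_s-\eta\le v_s^\tau\quad\text{on }\mathcal D.\tag{4}$$

Let $F(x)<\infty$. The points of $\mathcal X$ within distance $\tau$ of $x$ have positive volume. Choose one, $\pi(x)$, outside the boundary of $\mathcal X$ and the finitely many null sets lost in branching. Then $v_s^\tau(\pi(x))\le v_s(x)<\infty$ for all $s$. No node containing $\pi(x)$ is fathomed, so $\pi(x)$ lies in a remaining node of depth $J$.

By (4), the sets $\pi^{-1}(\mathcal D)$ and the functions $q_s\circ\pi-\eta$ form a certificate for $\underline f$. Its rank is bounded because the $q_s$ are polynomials of bounded degree. The same argument shows that a report of infeasibility is correct.

*The returned points.* The walls have total weight at most $2m$. At depth $j$, the live walls of any node have weight at most $2mR^{-j}$. At depth $J$, therefore,

$$\sum_{s\text{ open}}(w_s+1/N_s)<1/N_h.$$

If $N_h=N_s$, no scenario is open. Otherwise the open scenarios have probability less than $h$, and the cube has side at most $R^{-J}<h/2$. In either case a closed scenario exists.

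For closed scenarios, $\|x_s-x_{\mathcal D}\|\le3\tau$, so $\|x_s-x\|\le6\tau\le h$. For open scenarios, $\|x_s-x\|\le\tau+h/2+3\tau\le h$. By (2) and Step 4, every scenario has $t_s\le q_s(x_{\mathcal D})+\eta$. Summing gives

$$\sum_sw_st_s\le\underline Q+2\eta=\underline f+3\eta.$$

*Size and time.* Minimality of $J$ gives $R^J\le2mRN_h$, and so $J=O(\Lambda)$. At depth $j$ there are at most $R^{(d+\delta)j}$ nodes. The tree thus has $O((mN_h)^{d+\delta})$ nodes.

Every wall has weight at least $1/N_s$. A node at depth $j\le J$ consequently has at most $2mN_sR^{-j}$ live walls, and this bound is at least $1/R$.

Each domain is described by $O(J)$ polynomials of bounded degree. Their coefficients have $O(\Lambda)$ bits, since each multisection depends only on original walls and a grid cube. The coefficients of $Q$ also have $O(\Lambda)$ bits, because the models are dyadic and the weights have a common denominator.

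Finding an admissible model or solving an open scenario takes time $m\Lambda^{O(1)}$. The total expected time is therefore at most

$$\sum_{j=0}^JR^{(d+\delta)j}\,m^2N_sR^{-j}\Lambda^{O(1)}\le N_sN_h^{d-1+\delta}m^{d+2}\Lambda^{O(1)}.$$

This also covers Steps 1 and 5. Substituting $m=K^2\eta^{-\delta/(d+2)}\Lambda^{O(1)}$ completes the proof. □

### 5.3 Upper bounds

For each of the four cases, put

$$N_\varepsilon:=\min\{N_s,\varepsilon^{-1/\beta}\}.$$

**Theorem 1** (*complexity of SEAM-BB*) *Let Assumption 1 hold, and fix $\delta>0$. In each of Cases 1–4, (TSP) can be solved with a certificate of bounded rank, using at most*

$$N_\varepsilon^{N_x}\,\varepsilon^{-\delta}B^{O(1)}\ \text{ nodes}\qquad\text{and expected time}\qquad N_s\,N_\varepsilon^{N_x-1}\,\varepsilon^{-\delta}B^{O(1)}.$$

*The output is always correct.*

**Proof** In Cases 1 and 2, put $\alpha=1$. From (3),

$$\sum_sw_s\|x_s-x\|^\alpha\le(6\tau)^\alpha+h^{1+\alpha}.\tag{5}$$

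In Cases 1–3, run Algorithm 1 with $h$, $\eta$ and $\tau$ of orders $\varepsilon^{1/\beta}$, $\varepsilon$ and $\varepsilon^{1/\alpha}$. Choose the constant factors sufficiently small and such that $\tau\le h/8$.

*Cases 1 and 2.* Return $(x,y_1,\dots,y_{N_s})$. Each $(x_s,y_s)$ is feasible in its scenario, so

$$\nu_s(x,y_s)\le L\|x-x_s\|,\qquad f(x,y)\le\underline f+3\eta+L\sum_sw_s\|x-x_s\|.$$

Case 1 follows from $\|x-x_s\|\le h$, and Case 2 follows from (5).

*Case 3.* Both $x$ and all $x_s$ lie in $\mathcal X_{\rm I}$. Thus $v_s(x)\le t_s+L\|x-x_s\|^\alpha$, and

$$F(x)\le\underline f+3\eta+L(6\tau)^\alpha+Lh^{1+\alpha}\le\underline f+\varepsilon.\tag{6}$$

Solving the $N_s$ recourse problems at $x$ gives the required feasible point.

*Case 4.* We add an outer search over dyadic cubes of side $r=1,1/2,1/4,\dots$, and stop at the first level with $r^2\le\varepsilon$. Restrict the problem to such a cube $\mathcal C$ and rescale it to $\mathcal X$. The value functions then have Lipschitz constant $Lr$.

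Run Algorithm 1 with $h$ of order $r^{1/2}$ and $\eta,\tau$ of order $r^2$. Discard the cube if it is reported infeasible. Otherwise the first inequality in (6) gives a lower bound $\underline f_{\mathcal C}$ and a point $x_{\mathcal C}\in\mathcal C$ with $F(x_{\mathcal C})\le\underline f_{\mathcal C}+r^2$.

Let $\ell$ be the least bound at the current level, so that $f^*\le\ell+r^2$. Discard the cubes with $\underline f_{\mathcal C}>\ell+r^2$, and subdivide the others. A cube containing $x^*$ is never discarded, and hence $\ell\le f^*$. Every surviving cube satisfies $F(x_{\mathcal C})\le f^*+2r^2$. Quadratic growth gives

$$\|x_{\mathcal C}-x^*\|\le(2/\mu)^{1/2}r.$$

Only boundedly many cubes therefore survive at each level.

At the last level, return $\ell$ and the point of a cube attaining it, completed by optimal recourse decisions. Discarded cubes are infeasible or have bounds above $f^*$. Their certificates and those of the last level thus combine into a certificate for $\ell$. There are $O(\log(1/\varepsilon))$ calls of Algorithm 1, each with $1/h=O(\varepsilon^{-1/4})$.

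*Conclusion.* In every call, $N_h=O(N_\varepsilon)$, $1/\eta=O(1/\varepsilon)$ and $\Lambda=O(B+\log(1/\varepsilon))$. Proposition 1, applied with a sufficiently small multiple of $\delta$, gives both bounds. □

In Case 2, the first-stage constraints hold exactly and every individual violation is $O(\sqrt\varepsilon)$. For $N_x=1$, as in the design problem of [1], the time in all cases is $N_s\varepsilon^{-\delta}B^{O(1)}$.

The result extends to smooth functions that are not algebraic.

**Corollary 1** (*smooth data*) *The node and time bounds for Cases 1 and 2 remain valid if the semialgebraic description in Assumption 1 is replaced by the following condition. The objective and constraint functions are smooth, their derivatives of each order obey a fixed bound independent of $s$, and their values at rational points can be approximated in time polynomial in the input length and the requested number of bits.*

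**Proof** Fix a small $\delta'>0$, and divide $\mathcal X\times\mathcal Y$ into $K=O(\eta^{-\delta'})$ equal cubes. Interpolation of sufficiently high, fixed degree gives polynomials $\tilde f_s$ and $\tilde g$ on each cube that are within $\eta$ of the objective and constraint functions. Their coefficients have $O(\log(1/\eta))$ bits.

Let the corresponding part of $\Gamma_s$ be the graph of $\tilde f_s-\eta$ over the points of the cube at which all $\tilde g\le\eta$. Every feasible scenario point lifts to a point of $\Gamma_s$ with $t\le f_s$, so the computed lower bound is valid. Conversely, every point of $\Gamma_s$ has $f_s\le t+2\eta$ and $\nu_s\le2\eta$.

The estimates for Cases 1 and 2 therefore change by at most $2\eta$. For small enough $\delta'$, the factor $K^{2d+4}$ is absorbed in $\varepsilon^{-\delta}$. □

### 5.4 Lower bounds

The next result uses no complexity-theoretic hypothesis.

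**Theorem 2** (*optimality of the node exponents*) *Consider any of Cases 1–4, with $L=2$ and $\mu=1/2$. For all $N_s\ge2$, $\varepsilon\in(0,1/2]$ and $k\ge1$, there is a feasible instance satisfying Assumption 1, with $N_y=1$ and $B=O(\log N_s)$, that has the following property. If $\underline f$ is part of an output that solves the instance, every certificate of rank $k$ for $\underline f$ has at least*

$$\left(\frac{N_\varepsilon}{128N_x(k+2)^2}\right)^{N_x}$$

*nodes. The description complexity of the instance depends only on $N_x$.*

**Proof** Choose a power of two $c_0$ with

$$\frac1{128d(k+2)}<c_0\le\frac1{64d(k+2)},$$

and put $M=\lfloor c_0N_\varepsilon\rfloor$. If $M=0$, the claimed bound is less than one, and $f_s=\|x\|^2/2$ without constraints will do. Otherwise

$$\varepsilon\le N_\varepsilon^{-\beta}\le(c_0/M)^\beta.\tag{7}$$

*The instance.* We specify $r,c\in(0,1]$ and a first-stage cost $f_{\rm I}$ below. Put $\sigma=r/M$. For $1\le i\le d$ and $0\le j\le M$, let

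$$t_{ij}(x)=\big|\min\{x_i,r\}-j\sigma\big|.$$

Scenario $(i,j)$ has the objective $f_{\rm I}(x)+cy$ and the single constraint

$$\min\{1-y,\ \sigma-t_{ij}(x)-\sigma y/4\}\le0.\tag{8}$$

Its probability is $w=1/(2d(M+1))\ge1/(4dM)$. There are $d(M+1)<N_s$ such scenarios. The remaining scenarios have objective $f_{\rm I}$ and no effective constraint, and share the remaining probability equally.

The least feasible $y$ in (8) is

$$\varphi_{ij}(x)=\min\{1,\max\{0,4(\sigma-t_{ij}(x))/\sigma\}\}.$$

For every $x$ and $i$, some $j$ has $t_{ij}(x)\le\sigma/2$, and then $\varphi_{ij}(x)=1$. On the grid $\mathcal G=\{0,\sigma,\dots,M\sigma\}^d$, the value $\varphi_{ij}(x)$ is one if $x_i=j\sigma$ and zero otherwise. Hence $F\ge f_{\rm I}+dwc$, with equality on $\mathcal G$.

We now choose the parameters so that

$$F(x)-\underline f\le8c_0c/M\qquad\text{for all }x\in\mathcal G.\tag{9}$$

*Cases 1 and 2.* Take $r=c=1$ and $f_{\rm I}=0$. The data are $2$-Lipschitz, and $f^*=dw$. At the returned point, choose for each $i$ a scenario with $t_{ij}\le\sigma/2$. Its violation is at least $\min\{1-y,\sigma/4\}$.

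In Case 1, (7) gives $\varepsilon<\sigma/4$, so these $d$ scenarios have $y\ge1-\varepsilon$. Thus $\underline f\ge f^*-2\varepsilon$.

In Case 2, they have $1-y\le4\nu_s/\sigma$. The returned objective value is at least $f^*-4M\varepsilon$, so $\underline f\ge f^*-5M\varepsilon$. In both cases, (7) implies (9).

*Case 3.* Take $r=1$, $f_{\rm I}=0$ and a power of two $c$ with $(\sigma/4)^\alpha/2\le c\le(\sigma/4)^\alpha$. Then

$$c\,|\varphi_{ij}(x)-\varphi_{ij}(x')|\le c\min\{1,4\|x-x'\|/\sigma\}\le\|x-x'\|^\alpha.$$

The returned point is feasible, so $\underline f\ge f^*-\varepsilon$. Since $c\ge M^{-\alpha}/8$, (7) implies (9).

*Case 4.* Take $r=c_0/M^2$, $c=\sigma/4$ and $f_{\rm I}(x)=\|x\|^2/2$. The value functions are $2$-Lipschitz, and quadratic growth holds at $x^*=0$ with $\mu=1/2$. By (7), $\varepsilon\le r^2$. On $\mathcal G$ we obtain

$$F-\underline f\le r^2/2+\varepsilon\le2r^2=8c_0c/M.$$

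In all cases $M\le N_s$ and $1/c_0\le N_s$, so the data have $O(\log N_s)$ bits.

*Counting nodes.* Let $\mathcal D$ be a node of the certificate and $x\in\mathcal D\cap\mathcal G$. The terms $w_s(v_s(x)-q_s(x))$ are nonnegative and sum to at most $F(x)-\underline f$. By (9),

$$\left|\frac{q_{ij}(x)-f_{\rm I}(x)}c-\varphi_{ij}(x)\right|\le\frac{8c_0}{Mw}\le\frac1{2(k+2)}.\tag{10}$$

The functions $(q_{ij}-f_{\rm I})/c$ span a space of dimension at most $k+1$ on $\mathcal D$.

Suppose $\mathcal D$ contained $k+2$ grid points with distinct $i$-th coordinates $j_1\sigma,\dots,j_{k+2}\sigma$. Evaluate the functions with indices $(i,j_1),\dots,(i,j_{k+2})$ at these points. By (10), the resulting matrix differs from the identity by at most $1/2$ in the row-sum norm. It has rank $k+2$, a contradiction.

Each node therefore contains at most $(k+1)^d$ of the $(M+1)^d$ grid points. All grid points are feasible and must be covered. The claim follows from $M+1\ge c_0N_\varepsilon$. □

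Theorems 1 and 2 determine the trade-off between scenarios and accuracy, apart from its boundary. A running time $N_s^a\varepsilon^{-b}B^{O(1)}$ with $a\ge1$ and $b>0$ is attained whenever

$$a+\beta b>N_x.$$

If $a+\beta b<N_x$, no algorithm that generates the nodes of a bounded-rank certificate attains it. To see this, take $N_s=\lceil\varepsilon^{-1/\beta}\rceil$ in Theorem 2.

### 5.5 Sampling the scenarios

When $N_s$ is large, most of the work in Theorem 1 consists of passing scenarios down the tree. Sampling removes this cost, at the price of a probabilistic guarantee.

**Theorem 3** (*additive dependence on $N_s$*) *Let Assumption 1 and Case 3 hold, and fix $\delta>0$. For every $p\in(0,1/2]$, (TSP) can be solved with probability at least $1-p$ in expected time*

$$\left(N_s+\varepsilon^{-\max\{2,\,N_x/(1+\alpha)\}-\delta}\right)(B+\log(1/p))^{O(1)}.$$

**Proof** The symbol $\lesssim$ hides factors $\varepsilon^{-O(\delta)}(B+\log(1/p))^{O(1)}$. The constant in $O(\delta)$ depends only on $d$, so we can rescale $\delta$ at the end. Emptiness of $\mathcal X_{\rm I}$ is tested directly. After forming cumulative weights, we can draw a scenario in expected time $B^{O(1)}$.

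Choose $h,\eta,\tau$ as in Case 3, such that $e:=\eta+L(4\tau)^\alpha$ satisfies $e+Lh^{1+\alpha}\le\varepsilon/8$.

*Building the tree.* Draw $N'\ge1/h$ scenarios, and perform Steps 1 and 2 on them with equal weights. The depth $J$ does not depend on the sample, and $h/R\le2mR^{-J}<h$.

Call an arbitrary scenario open at a node if one of its walls has a zero in every set $\mathcal O$ on the path from the root. At a node of depth $j$, at most a fraction $mR^{-j}$ of the draws is open.

By Lemma 3, at most $2^{O(J\Lambda)}$ paths can occur. Fix a path of length $j$ whose open scenarios have true probability above $2mR^{-j}$. By the Chernoff bound, its sampled fraction is at most $mR^{-j}$ with probability at most $\exp(-N'h/(8R))$.

A union bound shows that some $N'\lesssim1/h$ ensures the following with probability at least $1-ph/2$:

$$\text{at every node of depth }j,\text{ the open scenarios have probability at most }2mR^{-j}.\tag{11}$$

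Building the tree takes expected time $\lesssim h^{-d}$. We condition on a tree satisfying (11).

*Increments.* Restrict all domains to points within distance $\tau$ of $\mathcal X_{\rm I}$, and delete those that become empty. Every $v_s^\tau$ is finite on the remaining domains.

For each node, define a polynomial $q_{s,\mathcal D}$ as follows. If $s$ is closed, use the first admissible model at the node where it closed. If $s$ is open, use the constant of Step 4, computed for the current cube. By Hölder continuity, $|q_{s,\mathcal D}-v_s^\tau|$ is at most $e$ on $\mathcal D$ for closed scenarios, and at most $e+LR^{-j\alpha}$ for open scenarios at depth $j$. With $F^\tau=\sum_sw_sv_s^\tau$, it follows that

$$\Big|\sum_sw_sq_{s,\mathcal D}-F^\tau\Big|\le\varepsilon/8\quad\text{on every domain of depth }J.\tag{12}$$

The *increment* at a node is $q_{s,\mathcal D}$ minus the corresponding polynomial at its parent. At the root it is $q_{s,\mathcal D}$ itself. Below the root, an increment vanishes unless $s$ is open at the parent.

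Note that $\varepsilon\lesssim R^{-j(1+\alpha)}$ for $j\le J$. At any point of a domain of depth $j$, the increment of a random scenario thus has magnitude $\lesssim R^{-j\alpha}$ and second moment $\lesssim R^{-j(1+2\alpha)}$.

*Estimation.* The increments lie in a polynomial space of bounded dimension $k$. Take a basis of its restriction to $\mathcal D$, and choose interpolation points in $\mathcal D$ whose determinant has at least half the supremal absolute value. By Cramer's rule, the supremum on $\mathcal D$ of the absolute value of any polynomial in this space is at most $2k$ times its largest absolute value at these points.

For each depth $j$, draw $N_j$ fresh scenarios and average their increments at all nodes of that depth. Apply Bernstein's inequality at the interpolation points with error $\varepsilon/(16k(J+1))$, and take a union bound over all nodes. We can choose

$$N_j\lesssim R^{-j(1+2\alpha)}\varepsilon^{-2}+R^{-j\alpha}\varepsilon^{-1}\lesssim R^{-j(1+2\alpha)}\varepsilon^{-2}$$

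so that, with probability at least $1-p/2$, every average is within $\varepsilon/(8(J+1))$ of its mean throughout its domain.

Summing the averages along each path gives polynomials $\hat Q$. By (12), $|\hat Q-F^\tau|\le\varepsilon/4$ on every domain of depth $J$.

Minimize these polynomials as in Step 4, and take the least $\underline Q$ with its point $x_{\mathcal D}$. The covering argument of Proposition 1 shows that $\underline f:=\underline Q-\varepsilon/4$ is at most $f^*$. Any $x\in\mathcal X_{\rm I}$ within distance $\tau$ of $x_{\mathcal D}$ satisfies

$$F(x)\le F^\tau(x_{\mathcal D})+L(2\tau)^\alpha\le\underline f+\varepsilon/2+e\le\underline f+\varepsilon.$$

We finish by solving all recourse problems at $x$.

*Time.* A draw is processed only at nodes where it is open and at their children. By (11), the expected cost of the draws for depth $j$ is

$$\lesssim N_jR^{(d-1)j}\lesssim\varepsilon^{-2}R^{j(d-2-2\alpha)}\lesssim\max\{\varepsilon^{-2},h^{-d}\}.$$

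If (11) fails, this bound grows by a factor $\lesssim1/h$. That event has probability at most $h$, so the bound on the expectation is unchanged. Visiting all nodes costs $\lesssim h^{-d}$. Reading the input and solving the final recourse problems gives the term in $N_s$. □

## 6 Summary and outlook

For semialgebraic scenarios of fixed size, SEAM-BB combines near-linear scaling in $N_s$ with the best node exponent available to bounded-rank decomposition certificates. Within this setting, it answers the scaling question of [1]. It also shows that the limits on convergence order found in [5] can be overcome by changing the shape of the nodes and adding scenario models before minimization. Branching on second-stage variables cannot improve the resulting worst-case exponents within this class.

The lower bounds identify two obstacles that remain. For general Lipschitz data, imposing the feasibility tolerance on every scenario limits the effective order to one, whereas imposing it on the mean allows order two. With Lipschitz value functions and quadratic growth of $F$, about $\min\{N_s,\varepsilon^{-1/4}\}^{N_x}$ nodes are still necessary in the worst case. Clustering can therefore be reduced, but bounded-rank certificates cannot remove it uniformly in $N_s$.

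Theorem 2 concerns decomposition certificates and is not a lower bound for arbitrary algorithms. We have not implemented SEAM-BB, and quantifier elimination makes its constants too large for direct use. The principle of its branching rule may nevertheless carry over to practical solvers: a branch should reduce both the width of a node and the probability of the scenarios whose optimal recourse changes form within it.
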